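# The Optimal Speed of Two-Agent Interactive Search in Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the game of Gao and Reyzin, in which two players search for a target vertex and each learns the other's feedback one round late. They gave a cooperative strategy on paths and trees that beats binary search over one step, and left general graphs open. We show that on every $n$-vertex graph with unique shortest paths, two players can find the target in $\log_{1+\sqrt2}n+3$ expected rounds. This is optimal up to the additive constant. On trees we determine the worst case exactly. Under the continuous zero-sum cost, in contrast, one-step equilibrium play on a path settles to the speed of one-player binary search.**

## I. Introduction

In this paper we determine how fast two players can find a target vertex in a graph. A query to a vertex either reports that it is the target or names the next vertex on a shortest path to the target. Emamjomeh-Zadeh, Kempe and Singhal [2] showed that one player needs at most $\log_2 n+O(1)$ queries. Gao and Reyzin [1] introduced a two-player version with private feedback and analyzed one step of it on paths and trees. Their cooperative theorem [1, Theorem 3] gives a strategy whose next queries are closer to the target, in expectation, than those of binary search. They use this distance as a proxy for query complexity.

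We strengthen this theorem in three ways: we bound the length of the whole search, we obtain the best possible rate, and we cover every graph with unique shortest paths. The rate is $\lambda=1+\sqrt2$ per round, so two players need about $0.786\log_2 n$ rounds.

The main difficulty is the passage to general graphs. On a path, the optimal rate comes from cutting off a $\sqrt2-1$ fraction of the candidates. A general graph guarantees only a median, and on a long cycle every query splits the vertices almost evenly. We show that the loss from a missing ratio can always be repaid by the extra information in a suitable pair of queries.

The closest earlier work outside [1] concerns a single searcher on a line. Snir [3] studied parallel comparisons. Ambainis, Bloch and Schweizer [4] and Cicalese and Vaccaro [5] studied delayed answers, and our lower bound is a recurrence of the kind found in that literature. For general graphs, the value of several queries per round was raised as a question in [2].

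Other multi-player models share information differently. In decentralized twenty questions [6], agents on a network exchange beliefs. In the tree search game of Boppana and Lewis [7], players alternate and all feedback is public.

### A. Results summary

Table I lists our results, of which Theorem 4 is the main one. Here $H(w)$ is the entropy of the prior on the target, and

$$Z_0=1,\qquad Z_1=3,\qquad Z_r=2Z_{r-1}+Z_{r-2}.$$

TABLE I: Progress over the whole search.

| setting | result | where |
|---|---|---|
| one player (comparator) | $\log_2 n+O(1)$ rounds | [2] |
| path, competitive | rate exactly $2$ | Theorem 1 |
| path, any two strategies | at least $\log_\lambda n-2$ expected rounds | Theorem 2 |
| trees, cooperative | $r$ rounds suffice for all $n$-vertex trees iff $n<Z_r$ | Theorem 3 |
| **general graphs, cooperative** | **at most $H(w)/\log_2\lambda+3$ expected rounds** | **Theorem 4** |

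## II. Model of the search game

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, positive edge lengths and unique shortest paths. The target $t$ is drawn from a known positive prior $w$. In rounds $1,2,\dots$, players $x$ and $y$ simultaneously query one vertex each. The **feedback** to a query $q$ reports a **hit** if $q=t$. Otherwise it names the neighbor of $q$ on the shortest path to $t$.

When choosing his query for round $s$, a player knows:

- all earlier queries;
- his own feedback through round $s-1$;
- the other player's feedback through round $s-2$.

This is the information in the update rule of [1, Section II], where the late feedback is taken to be deduced from the other player's moves. We adopt that rule as the model. On trees we also show that the moves alone suffice.

Let $\tau$ be the first round with a hit. Cooperating players share the cost $\tau$. Logarithms are in base 2 unless indicated, $h$ is the binary entropy function, and

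$$\lambda=1+\sqrt2,\qquad \alpha=1/\lambda=\sqrt2-1,\qquad \ell=\log\lambda=1.27155\ldots$$

We use the following fact from [2].

**Lemma 1.** *For any nonnegative weights $\mu$ on $V$ there is a vertex $q$, called a median, such that every feedback to $q$ other than a hit is consistent with at most half of the total weight.*

*Proof.* Let $q$ minimize $\sum_v\mu(v)\operatorname{dist}(q,v)$. If feedback $z$ were consistent with more than half of the weight, moving from $q$ to $z$ would decrease this sum. □

## III. Interactive search on a path

In Sections A and B we follow [1] in replacing the path by $[0,1]$ with a uniform target. Let $J_r$ be the interval of targets consistent with all feedback through round $r$, with $J_0=[0,1]$.

### A. Competition under continuous cost

The continuous zero-sum cost of [1] charges player $x$ the amount $(x-t)^2-(y-t)^2$. The first queries are arbitrary. In a one-step equilibrium, every later query minimizes its player's immediate expected cost. Consider this strategy:

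> In round $r+1$, query the midpoint of the part of $J_{r-1}$ consistent with your own feedback from round $r$.

**Theorem 1.** *This strategy is the unique one-step equilibrium, up to events of probability zero. Under it, almost surely $|J_{r+1}|=|J_r|/2$ for all sufficiently large $r$.*

*Proof.* A player's posterior is uniform on the interval in the strategy. His choice does not affect the opponent's term in the cost, so the midpoint is his unique best response to anything.

Describe round $r$ by the positions of its queries after rescaling $J_{r-1}$ to $[0,1]$. Call a query *idle* if it is outside $(0,1)$. In these coordinates, a player at $p\in(0,1)$ next queries $p/2$ or $(1+p)/2$, and an idle player next queries $1/2$.

Call a state *synchronized* if each query is idle or at $1/2$. All later states are then synchronized and have a query at $1/2$, so it suffices to reach such a state. Call a state *aligned with offset* $\delta\in(0,1/2)$ if, up to reflection, the queries are $1/2$ and $1/2+\delta$.

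Unless $t$ falls between two non-idle queries, some player next queries the midpoint of $J_r$, and the state becomes aligned or synchronized. If $t$ falls between queries at distance $g$, the next queries are at distance $(1-g)/2$. So $t$ falls between the queries twice in a row with probability at most $\min\{g,(1-g)/2\}\le1/3$. Hence an aligned or synchronized state is reached almost surely.

From an aligned state there are three cases.

*Case 1, $t<1/2$.* The state is unchanged.

*Case 2, $t>1/2+\delta$.* The state synchronizes if $\delta\ge1/4$. Otherwise the offset becomes $\delta/(1-2\delta)$.

*Case 3, $1/2<t<1/2+\delta$.* The state synchronizes if $\delta\le1/4$. Otherwise, after one further round, it is synchronized (if $t>3/4$) or aligned with offset $2\delta-1/2$.

For $\delta\in[1/8,3/8]$, the state synchronizes with probability at least $1/8$. A change that does not synchronize lowers $1/\delta$ by 2 when $\delta<1/8$, and doubles $1/2-\delta$ when $\delta>3/8$. Neither change can jump over $[1/8,3/8]$. Almost surely, then, the offset keeps returning to this range until the state synchronizes, and it does synchronize. □

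Theorem 1 corrects [1, Theorem 1]. There the first queries divide the path into regions of lengths $L,M,R$, and a player who knows $t\in M\cup R$ mixes between the medians of $M$ and $R$. Against any opponent, these queries cost $R^2/4$ and $M^2/4$ more, respectively, than the midpoint of $M\cup R$.

### B. Cooperation

*1) Stages:* We describe a schedule that applies to any graph. A **stage** consists of a candidate set $C$, a starting round $s$, and a choice of one player as **leader** and the other as **helper**. The first stage has all targets as candidates and $s=1$.

A **plan** specifies, for every $C$:

- a vertex that the leader queries in round $s$, and a function $A$ of his feedback;
- a vertex that the helper queries in round $s+1$, and a function $B$ of his feedback;
- a **prediction** $g(A)$ of $B$.

If neither vertex is the target, the next candidate set consists of the other members of $C$ that give the observed values of $A$ and $B$. The next stage is scheduled as follows:

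> If $B=g(A)$, it starts in round $s+1$ with the same leader.
>
> If $B\ne g(A)$, it starts in round $s+2$ with the roles exchanged.

Stages overlap in time, so the leader acts on predictions that he cannot yet check, as in speculative execution.

**Lemma 2.** *The players can carry out any plan.*

*Proof.* The rounds assigned to a given player strictly increase from stage to stage. In each round, a player reconstructs the stages in order, substituting the prediction for any helper's answer that he does not yet know. If he reaches a stage that assigns him a query in the current round, he makes it. Otherwise he plays arbitrarily.

Consider a true stage starting in round $s$, and assume inductively that the queries of earlier stages are made correctly. We check that both players reconstruct this stage when they need it.

The helper moves in round $s+1$ and knows all feedback through round $s-1$. An earlier stage has a query in round $s$ only if it started in round $s-1$. In that case the roles did not change, so the query was his own. Thus he knows all answers from earlier stages.

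The leader moves in round $s$ and knows all feedback through round $s-2$. If an earlier stage started in round $s-1$, he was its leader. So he knows all earlier leaders' answers. An earlier helper's answer that contradicted its prediction was received by round $s-1$. If it was received in round $s-1$, that helper is the present leader. Thus every answer he does not know equals its prediction. □

*2) Cooperative strategy:* Rescale the candidate interval to $[0,1]$. The leader queries $\alpha$, the helper queries $1-\alpha$, and the prediction is that both feedbacks point the same way. A correct prediction leaves a fraction $1/\lambda$ of the interval. A wrong one leaves a fraction $1-2\alpha=1/\lambda^2$.

A stage starting in round $s$ therefore has an interval of length $\lambda^{1-s}$, which gives $|J_r|\le\lambda^{1-r}$. So cooperation has rate at least $\lambda$, while competition has rate 2.

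### C. Limits of search efficiency

We return to the discrete path and show that the rate $\lambda$ cannot be improved.

**Theorem 2.** *On an $n$-vertex path with a uniform target, any two strategies, even with shared randomness, satisfy*

$$\mathbb P[\tau\le r]\le\frac{Z_r-1}{n}\qquad\text{and}\qquad\mathbb E[\tau]\ge\log_\lambda n-2 .$$

*Proof.* Fix the random choices and let play continue after a hit. Regard each move, meaning one player's query in one round, as a function of $t$. Say that a move *precedes* $f$ if its feedback is known when $f$ is made. This relation is transitive, and $f$ is determined by the feedback to the moves preceding it.

Let $W_f$ be the set of targets hit by a move preceding $f$. Let $V_f$ be the set of targets outside $W_f$ that are hit by $f$. By transitivity, $W_f$ is the union of the sets $V_{f'}$ over the moves $f'$ preceding $f$.

We claim that $f$ is constant on each component $I$ of the path with $W_f$ removed. By induction, each preceding move $f'$ is constant on $I$, since $W_{f'}\subseteq W_f$. Its value is not in $I$, because that vertex would then be a target hit by $f'$. So the feedback to $f'$ is constant on $I$, and the claim follows.

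Each component therefore contains at most one member of $V_f$, so $|V_f|\le1+|W_f|$. Let $c_s$ be the sum of $|V_f|$ over the two moves of round $s$, and let $z_s=1+c_1+\dots+c_s$. Then $z_0=1$, $z_1\le3$, and for $s\ge2$,

$$c_s\le2z_{s-2}+c_{s-1},\qquad\text{that is,}\qquad z_s\le2z_{s-1}+z_{s-2}.$$

Hence at most $Z_r-1$ targets are hit within $r$ rounds.

Solving the recurrence gives $Z_r=\frac12\big(\lambda^{r+1}+(-\alpha)^{r+1}\big)$. With $k=\lfloor\log_\lambda n\rfloor$,

$$\mathbb E[\tau]\ge\sum_{r=0}^{k-1}\Big(1-\frac{\lambda^{r+1}}{2n}\Big)\ge k-\frac{\lambda}{2(\lambda-1)}\ge\log_\lambda n-2.\qquad\square$$

## IV. Interactive search on trees

On trees the count in Theorem 2 is attained exactly. Define $P_0=1$ and $P_r=Z_{r-1}+P_{r-1}$. By induction, $Z_r=Z_{r-1}+2P_{r-1}$.

A **position** with $r$ rounds left is a subtree $C$ together with one or two *active* players. We require $|C|<P_r$ if one player is active and $|C|<Z_r$ if both are. We split a nonempty position by bottom-up cutting, a standard method for partitioning trees [8]:

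> Root $C$. Each active player in turn chooses as his query a deepest remaining vertex whose remaining subtree has at least $P_{r-1}$ vertices, or the root if there is none. The remaining subtree at each child of this vertex becomes a successor in which only he is active. The vertex and its subtree are then removed. What is left at the end is the *top* successor, in which both players are active.

If the first player removes all of $C$, the second queries the root and is then treated as inactive.

**Theorem 3.** *On every tree with $n<Z_r$ vertices, two deterministic players can guarantee $\tau\le r$, even if each sees only his own feedback and the other's queries. On a path with $n\ge Z_r$ vertices this is impossible.*

*Proof.* The second statement follows from Theorem 2. For the first, start with the whole tree and both players active.

Each child successor has fewer than $P_{r-1}$ vertices. With $j$ active players we have $|C|<Z_{r-1}+jP_{r-1}$, so the top successor has fewer than $Z_{r-1}$ vertices. Thus the successors are positions with $r-1$ rounds left, and they partition the unqueried vertices of $C$. A position with no rounds left is empty. It therefore suffices to show that the active players always make the queries of the position containing $t$.

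Suppose they have just done so for $C$, and both players now know $C$. In the next round, an active player whose feedback pointed to a child makes his query for the successor at that child. In all other cases a player makes his query for the top successor. If the successor in question is empty, he queries the neighbor named by his feedback.

If $t$ is in a child successor, its active player was pointed to it. If $t$ is in the top successor, no active player was pointed to a child. So the required queries are made. Moreover, each previously active player's new query lies in the direction of his old feedback, and so discloses it. At the end of the round, both players know which successor contains $t$. □

## V. Interactive search on general graphs

We use the stages of Section III-B. Define the **duration** of a stage to be 1 if its prediction is correct and 2 otherwise. Our goal is a plan that gains $\ell$ bits per unit of expected duration.

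### A. Tests

A hit may have probability above $1/2$ even at a median. To remove this exception, we attach two independent fair coins $u_1,u_2$ to the target. They are only an accounting device.

The **full test** at $q$ with coin $i$ is the feedback to $q$, together with $u_i$ if $t=q$. A **test** at $q$ is any function of a full test at $q$. The **classes** of a test are the events on which it takes each of its values. When there is no hit, a test depends only on the feedback.

Suppose $\mu$ is a finite measure on triples $(t,u_1,u_2)$ that is invariant under flipping $u_i$. By Lemma 1, some full test with coin $i$ has all classes of measure at most half the total, since the coin halves the hit class.

### B. Choosing two queries

**Lemma 3.** *For every distribution of $t$ there are tests $A,B$ and a prediction $g$ such that*

$$H(A,B)-\ell\,\mathbb P[B\ne g(A)]\ \ge\ \ell. \tag{1}$$

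*Proof.* We begin with an entropy estimate. For a distribution $p$, put $z=1-\max_jp_j$ and $\varphi(p)=H(p)-\ell z$. Then

$$\varphi(p)\ge3z\ \text{ if } z\le\tfrac18,\qquad\qquad\varphi(p)\ge1-\tfrac\ell2\ \text{ if } z\ge\tfrac18. \tag{2}$$

Indeed, $\varphi(p)\ge h(z)-\ell z$. This concave function equals $0$ at $z=0$, exceeds $3/8$ at $z=1/8$, and equals $1-\ell/2<3/8$ at $z=1/2$. That proves (2) for $z\le1/2$. For $z\ge1/2$, use $H(p)\ge-\log(1-z)\ge2z$.

*The first test.* Take a full test whose classes all have probability at most $1/2$. Some union of its classes has probability in $[1/3,1/2]$. If no single class does, add classes until the total first reaches $1/3$, and take this union or its complement.

Among this event and all classes of all full tests, let $F$ be one whose probability $f$ is closest to $\alpha$. By symmetry of the coins, we may assume that $F$ does not depend on $u_2$. Let $S$ be the test that indicates $F$. Write $D$ for the complement of $F$, and put

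$$d=1-f,\qquad\varepsilon=|f-\alpha|.$$

Then $\varepsilon\le\frac12-\alpha=0.0857\ldots$, so $f\in[2\alpha-\frac12,\frac12]$. In particular, $f>0.328$ and $h(f)>0.913$.

Put $m=1/\sqrt2$. We will use the identities

$$m(1-\alpha)=\alpha,\qquad m-\alpha=1-m=m/\lambda,\qquad\alpha=\sqrt2\,(1-m).$$

We measure the loss from having $f\ne\alpha$ by

$$\Delta(f)=\ell-h(f)-\tfrac12(1-f).$$

This function is convex and vanishes at $\alpha$. It is less than $0.023$ at both ends of $[2\alpha-\frac12,\frac12]$. Since $0.023/0.085<1-m$, we have

$$\Delta(f)\le(1-m)\,\varepsilon. \tag{3}$$

*The second test.* The measure $\mathbb P[\,\cdot\mid D]+\alpha\,\mathbb P[\,\cdot\mid F]$ has total mass $\sqrt2$ and is invariant under flipping $u_2$. Let $Q$ be a full test that halves it. Writing $\delta_j=\mathbb P[Q=j\mid D]$ and $\gamma_j=\mathbb P[Q=j\mid F]$, we have

$$\delta_j+\alpha\gamma_j\le m\quad\text{for every } j. \tag{4}$$

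Number the classes so that $\gamma_1$ is largest, and put $\eta=1-\gamma_1$. Thus $\eta$ measures how much $Q$ splits $F$. By the chain rule,

$$H(S,Q)=h(f)+fH(\gamma)+dH(\delta).$$

The value of $\eta$ decides which test goes to the leader.

*Case 1, $\eta\ge1/8$.* Take $A=S$ and $B=Q$, and predict the most likely value of $Q$ given $S$. By (4), $\max_j\delta_j\le m<7/8$. So by (2) the left side of (1) is

$$h(f)+f\varphi(\gamma)+d\varphi(\delta)\ \ge\ 0.913+1-\tfrac\ell2\ >\ \ell .$$

*Case 2, $\eta<1/8$.* Take $A=Q$ and $B=S$. Predict $F$ if $Q=1$, and predict $D$ otherwise. The prediction is wrong with probability $f\eta+d\delta_1$. The left side of (1) therefore equals

$$\ell-\Delta(f)+f\varphi(\gamma)+d\,\Gamma,\qquad\text{where }\ \Gamma=H(\delta)-\ell\delta_1-\tfrac12. \tag{5}$$

Let $\delta_2$ be the largest $\delta_j$ with $j\ne1$, and put $\sigma=m-\delta_2$. By (4), $\sigma\ge0$ and

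$$\delta_1\le m-\alpha(1-\eta)=(1-m)(1+\sqrt2\,\eta)<0.35 .$$

We have $H(\delta)\ge\delta_1\log\frac1{\delta_1}+(1-\delta_1)\log\frac1{\delta_2}$. Also $\log m=-\frac12$ and $\log(1-m)=-\ell-\frac12$. Using $1-1/v\le\ln v\le v-1$, we get

$$\begin{aligned}\Gamma&\ge\delta_1\log\frac{1-m}{\delta_1}+(1-\delta_1)\log\frac m{\delta_2}\\&\ge\frac{\sqrt2}{\ln2}\big(-\delta_1\eta+(1-\delta_1)\sigma\big)\ \ge\ \sigma-\tfrac34\eta.\end{aligned} \tag{6}$$

Now we use the choice of $F$. The class $\{Q=2\}$ has probability $f'=d\delta_2+f\gamma_2$, so

$$f'-\alpha=m(\alpha-f)-d\sigma+f\gamma_2 .$$

This class was a candidate for $F$, and $\gamma_2\le\eta$. Hence

$$\varepsilon\le|f'-\alpha|\le m\varepsilon+d\sigma+f\eta .$$

Together with (3), this gives

$$\Delta(f)\le d\sigma+f\eta. \tag{7}$$

By (2), (6) and (7), the quantity (5) is at least

$$\ell-(d\sigma+f\eta)+3f\eta+d\big(\sigma-\tfrac34\eta\big)=\ell+\big(2f-\tfrac34d\big)\eta .$$

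Since $f>0.328$, this is at least $\ell$. □

### C. Cooperative strategy

Let $w_C$ be the prior conditioned on $C$. The strategy is the following plan:

> For candidate set $C$, apply Lemma 3 to $w_C$. Give test $A$ to the leader and test $B$ to the helper, and use the prediction $g$.

A stage takes polynomially many arithmetic operations to compute, since it requires two medians and a scan of $O(n+|E|)$ classes.

**Theorem 4.** *On every connected graph with unique shortest paths and for every prior $w$, this deterministic strategy satisfies*

$$\mathbb E[\tau]\le\frac{H(w)}{\log(1+\sqrt2)}+3 .$$

*With shared randomness, the players can achieve $\mathbb E[\tau]\le\log_{1+\sqrt2}n+3$ for every fixed target. On paths, the latter bound is within 5 rounds of optimal.*

*Proof.* By Lemma 2 the players can carry out the plan. They never need the coins, which affect a test only on a hit.

Consider a stage with candidate set $C$. Let its outcome $O$ consist of $A$ and $B$, together with $t$ if one of its two queries hits. By (1),

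$$H(O)\ge H(A,B)\ge\ell\cdot\mathbb E[\text{duration}].$$

Each outcome without a hit is an event $\{t\in C'\}$, where $C'$ is the next candidate set. Since $H(O)>0$, every such $C'$ is a proper subset of $C$. So there are at most $n$ stages.

Let $T(C)$ be the expected total duration of the stages from $C$ on, including the stage with the hit. We show by induction on $|C|$ that $\ell\,T(C)\le H(w_C)+2$. Given an outcome without a hit, the coins are still fair and independent of $t$. Apply the chain rule to $(t,u_1,u_2)$, and drop the nonnegative conditional entropies of outcomes with a hit:

$$\begin{aligned}H(w_C)+2&\ge H(O)+\sum_{C'}w_C(C')\big(H(w_{C'})+2\big)\\&\ge\ell\cdot\mathbb E[\text{duration}]+\ell\sum_{C'}w_C(C')\,T(C')=\ell\,T(C).\end{aligned}$$

The starting round of the last stage is at most the total duration, and the hit comes at most one round later. Therefore

$$\mathbb E[\tau]\le T(V)+1\le\frac{H(w)+2}{\ell}+1<\frac{H(w)}\ell+3 .$$

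For the second claim, consider the finitely many deterministic strategy pairs that find every target within $2n+1$ rounds. Since $H(w)\le\log n$, for every positive prior one of them has $\mathbb E[\tau]\le\log_\lambda n+3$. By continuity the same holds for all priors. The minimax theorem gives a mixture that meets this bound for every target. The last claim follows from Theorem 2. □

Uniqueness of shortest paths was used only to make the feedback a known function of the query and the target. Theorem 4 therefore also holds in any connected undirected graph whose ties are broken by a fixed rule known to the players.

## VI. Future directions

### A. Stronger guarantees on general graphs

Theorem 3 holds in the worst case and needs only the observed moves. Theorem 4 holds in expectation and uses the late feedback itself. We do not know whether the rate $1+\sqrt2$ survives on general graphs under either stronger requirement.

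### B. Noise and long-term competition

The optimal two-player rate with noisy feedback is not determined here. Theorem 1 treats players who minimize their immediate continuous cost. It would be interesting to know the rate under the discrete cost of [1], or when each player's only aim is to hit the target first.

## References

[1] X. Gao and L. Reyzin, "An interactive search game with two agents," in *58th Annual Allerton Conference on Communication, Control, and Computing*, 2022.

[2] E. Emamjomeh-Zadeh, D. Kempe, and V. Singhal, "Deterministic and probabilistic binary search in graphs," in *Proceedings of STOC*, 2016, pp. 519–532.

[3] M. Snir, "On parallel searching," *SIAM Journal on Computing*, vol. 14, no. 3, 1985.

[4] A. Ambainis, S. A. Bloch, and D. L. Schweizer, "Delayed binary search, or playing twenty questions with a procrastinator," *Algorithmica*, vol. 32, 2002.

[5] F. Cicalese and U. Vaccaro, "Coping with delays and time-outs in binary search procedures," in *Proceedings of ISAAC*, 2000.

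[6] T. Tsiligkaridis, B. M. Sadler, and A. O. Hero III, "On decentralized estimation with active queries," *IEEE Transactions on Signal Processing*, 2015, arXiv:1312.7847.

[7] R. B. Boppana and J. B. Lewis, "The tree search game for two players," *Australasian Journal of Combinatorics*, vol. 82, no. 2, pp. 119–145, 2022.

[8] S. Kundu and J. Misra, "A linear tree partitioning algorithm," *SIAM Journal on Computing*, vol. 6, no. 1, pp. 151–154, 1977.
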